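# On the Gap-Free Stability of Eigenvectors for Graph Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are a standard positional encoding for graphs, but they are ambiguous and can change completely under a tiny perturbation. Existing stable encodings respond by hiding individual eigenvectors from the network. We prove that the eigenvectors themselves can be made stable, if they may be random and slightly inexact. Let $Z(L)$ be the Gram–Schmidt orthonormalization of $e^{-tL}G$, where $G$ is an $n\times d$ complex Gaussian matrix. For all Hermitian $L,L'$ and all $d\le n$,

$$\mathbb E\|Z(L)-Z(L')\|_F^2\le t^2\|L-L'\|_F^2 .$$

The bound involves no eigengap, no dimension and no alignment of signs or bases, and its constant is sharp. With probability $1-\delta$, the columns of $Z(L)$ are exact lowest eigenvectors of a matrix within $(\log(n/\delta)+3)/t$ of $L$ in operator norm. Consequently, every Lipschitz network that reads these vectors is stable, and a plain DeepSets network on them is universal. We also prove lower bounds for arbitrary eigensolvers. For a full basis, our trade-off between stability and mean-square accuracy is optimal up to a constant. No accurate deterministic solver is Lipschitz, and real-valued solvers have exponentially worse dependence on $\log(1/\delta)$.

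## 1 Introduction

Graph transformers and message-passing networks use positional encodings to tell nodes apart and to locate them in the graph. The most direct choice gives each node its entries in the first $d$ Laplacian eigenvectors (Dwivedi & Bresson, 2021; Kreuzer et al., 2021). These coordinates are orthonormal, each has its own frequency, and together they occupy only $nd$ numbers.

They also have two defects. An eigenvector is defined only up to sign, or up to a change of basis when its eigenvalue is repeated (Lim et al., 2023). Moreover, its sensitivity to the Laplacian is the inverse distance to the nearest other eigenvalue (Wang et al., 2022). Small gaps cannot be assumed away: every normalized Laplacian on $n$ nodes has two eigenvalues within $2/(n-1)$.

Huang et al. (2024) traced the instability to the *hard partition* of the space into eigenspaces. Their encoding, SPE, uses *soft partitions* $V\operatorname{diag}(\phi(\lambda))V^\top$ instead. SPE is Hölder stable, but it processes $n\times n$ matrices, and its bound depends on the gap after the $d$-th eigenvalue. PEARL (Kanatsoulis et al., 2025) avoids the gap and the quadratic cost by replacing eigenvectors with pooled outputs of a network on random inputs. Both methods obtain stability by giving up the eigenbasis.

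This raises a question that precedes any choice of architecture. *Can an orthonormal basis of approximate eigenvectors be a stable function of the matrix?* We show that it can. The solution is to sample a hard partition whose mean is a soft partition, and a classical algorithm does the sampling.

**Main contributions.** We study subspace iteration, started from a complex Gaussian matrix and stopped early. We call its output Stable Eigenvectors (SEV).

- **SEV is stable and accurate on every input.** After time $t$, it is $t$-Lipschitz in mean square, although for the worst starting matrix its Lipschitz constant is exponential in $t$ (Theorem 3.1). For a full basis, its root-mean-square residual per vector is at most $\sqrt2/t$ (Theorem 3.2).
- **Stability no longer requires a special architecture.** Any Lipschitz network on SEV satisfies gap-free stability and out-of-distribution bounds. One sample of SEV suffices to approximate every soft partition used by SPE (Propositions 3.1 and 3.2).
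- **The trade-off is optimal.** A full basis with root-mean-square residual $\varepsilon$ costs stability constant $\Theta(1/\varepsilon)$. A quantitative Borsuk–Ulam theorem shows that both randomness and complex outputs are needed for our high-probability guarantee (Theorem 5.1).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi(n)$ for the permutation matrices. A *Gaussian matrix* has independent standard complex Gaussian entries. If $Y$ has full column rank, $\operatorname{qf}(Y)$ is the factor with orthonormal columns in $Y=\operatorname{qf}(Y)R$, where $R$ is upper triangular with positive diagonal.

**Graphs and Laplacians.** Graphs may have nonnegative weights and loops. The normalized Laplacian is $L=I-D^{-1/2}AD^{-1/2}$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n\le2$. For $d\le n$, put $\lambda=(\lambda_1,\dots,\lambda_d)$ and $\Lambda=\operatorname{diag}(\lambda)$, and let $V$ hold corresponding orthonormal eigenvectors. The eigengap is $\gamma=\lambda_{d+1}-\lambda_d$, with $\gamma=\infty$ if $d=n$.

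**Stable encodings.** Huang et al. (2024) call an encoding stable if, for some $c,C>0$,

$$\|\mathrm{PE}(L)-P_*\mathrm{PE}(L')\|_F\le C\,\|L-P_*L'P_*^\top\|_F^{\,c},\tag{1}$$

where $P_*\in\Pi(n)$ minimizes the right side. SPE applies an equivariant network to several matrices $V\operatorname{diag}(\phi(\lambda))V^\top$, where each $\phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz and permutation equivariant. Up to network constants, their bound for a perturbation $H$ is $d^{5/4}\|H\|_F^{1/2}+(1+d/\gamma)\|H\|_F$.

**The Davis–Kahan theorem.** Their proof rests on the following estimate (Yu et al., 2015):

$$\min_{O\in O(d)}\|V-V'O\|_F\le\frac{\sqrt8}{\gamma}\min\big\{\|L-L'\|_F,\ \sqrt d\,\|L-L'\|\big\}.\tag{2}$$

Our main theorem has the same shape, with neither the gap nor the rotation $O$.

## 3 A Provably Stable and Accurate Eigenbasis

We first define stability for eigensolvers, then describe SEV and state its two guarantees. The last two subsections give the consequences for networks. All proofs are in Appendix A.

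### 3.1 Stable eigensolvers

**Definition 3.1 (Seeded eigensolver).** A seeded eigensolver is a measurable map from a matrix $L$ and a random seed to a matrix $Z(L)\in\mathbb C^{n\times d}$ with orthonormal columns $z_1,\dots,z_d$. It is *$K$-stable* if, for all fixed $L,L'$ run with the same seed,

$$\mathbb E\|Z(L)-Z(L')\|_F^2\le K^2\|L-L'\|_F^2 .$$

An output $Z$ is *$\varepsilon$-accurate* if $\tilde LZ=Z\Lambda$ for a Hermitian matrix $\tilde L$ that has the same eigenvalues as $L$ and satisfies $\|\tilde L-L\|\le\varepsilon$.

Accuracy is thus backward error, as in numerical linear algebra. It implies the residual bound $\|LZ-Z\Lambda\|\le\varepsilon$. A network receives $Z$ as the $2d$ real features $[\operatorname{Re}Z,\operatorname{Im}Z]$.

### 3.2 SEV: subspace iteration from a complex seed

The seed is an $n\times d$ Gaussian matrix $G$. For a low-pass filter $f$, define

$$\textbf{SEV}:\qquad Z(L)=Z(L,G)=\operatorname{qf}\big(f(L)\,G\big).\tag{3}$$

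**Assumption 3.1.** The inputs are Hermitian matrices with spectra in a common interval. The filter is $f=e^{-g}$, where $g$ is smooth near this interval and satisfies $0<\tau\le g'\le t$ on it.

There are two main examples.

- The heat filter $f(L)=e^{-tL}$ has $\tau=t$ on the whole real line.
- The filter $f(L)=(I-L/4)^s$ has $\tau=s/4$ and $t=s/2$ on $[0,2]$. Here SEV consists of $s$ rounds of $Z\leftarrow\operatorname{qf}(Z-LZ/4)$. On a graph with edge set $E$, this takes $O(s(|E|d+nd^2))$ operations and $O(nd)$ working memory.

**Theorem 3.1 (Stability of SEV).** *Under Assumption 3.1, for all $d\le n$ and all $L,L'$,*

$$\mathbb E\|Z(L)-Z(L')\|_F^2\le t^2\min\big\{\|L-L'\|_F^2,\ 2d\,\|L-L'\|^2\big\}.$$

*For the heat filter and $d=n\ge2$, the factor $t^2$ in the Frobenius bound cannot be lowered below $t^2n/(n+1)$.*

The difficulty is the orthonormalization. The matrix $e^{-tL}G$ is exponentially ill-conditioned, and some seeds do amplify perturbations exponentially. For example, let $L=\operatorname{diag}(0,1)$, $d=1$ and $G=e_2$. An off-diagonal perturbation then moves $Z$ at speed $e^t-1$.

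The theorem says that such seeds are rare enough to cancel this growth completely. When $n=2$, the reason is conformal invariance. The filter acts on the complex line spanned by a seed vector as a Möbius map of the Riemann sphere, and all Möbius maps have the same Dirichlet energy. Our proof uses an exact identity, equation (12), that plays this role for every pair of eigenvalues in every dimension.

**Theorem 3.2 (Accuracy of SEV).** *Under Assumption 3.1, the following hold for every $L$ and every $d\le n$.*

*(a) $\big(\frac1d\,\mathbb E\|LZ-Z\Lambda\|_F^2\big)^{1/2}\le\big(\log(n/d)+\sqrt2\big)/\tau$.*

*(b) For $0<\delta<1$, with probability at least $1-\delta$, the output is $\varepsilon$-accurate with $\varepsilon=(\log(n/\delta)+3)/\tau$.*

*(c) For $s>0$, the component of $z_a$ on eigenvalues at distance at least $s$ from $\lambda_a$ has expected squared norm at most $ne^{-\tau s}$.*

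With the heat filter, the two theorems give a complete eigenbasis with backward error $\varepsilon$ and stability constant $(\log(n/\delta)+3)/\varepsilon$. By (c), an isolated eigenvector is recovered up to a phase with exponentially small error. Theorem 3.1 controls the phase as well.

**Remark 3.1 (Symmetry and independent seeds).** Equation (3) involves no choice of eigenvectors. It satisfies $Z(PLP^\top,PG)=PZ(L,G)$, and $PG$ has the law of $G$. Hence SEV is permutation equivariant in law. For every $P\in\Pi(n)$, the laws of $Z(L)$ and $PZ(L')$ are within $t\|L-PL'P^\top\|_F$ in 2-Wasserstein distance. Statements about expected losses therefore hold when each graph has its own seed.

**Remark 3.2 (A sampled soft partition).** In an eigenbasis of $L$, the law of $Z$ is invariant under multiplying its rows by phases. So $\mathbb E[z_az_a^*]$ is diagonal in that basis. For $d=n$, these positive matrices sum to $I$. Each sample is a hard partition into lines, and its mean is a soft partition.

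### 3.3 From stable eigenvectors to stable networks

Call a network $\rho(L,Z)$ *$J$-Lipschitz* if its output changes by at most $J(\|L-L'\|_F+\|Z-Z'\|_F)$. The network may use the eigenvalues, which are 1-Lipschitz in $L$ by the Hoffman–Wielandt inequality. It need not be sign or basis invariant.

For distributions $\mathbb P_{\mathcal S},\mathbb P_{\mathcal T}$ on Laplacians, let $\mathcal W$ be the 1-Wasserstein distance with cost $\min_P\|L-PL'P^\top\|_F$.

**Proposition 3.1 (Stability and domain shift).** *Suppose Assumption 3.1 holds.*

*(a) If $\rho$ is permutation equivariant and $J$-Lipschitz, then $\rho(L,Z(L))$ is $J(1+t)$-Lipschitz in root mean square. Its expectation is a deterministic equivariant encoding that satisfies (1) with $c=1$ and $C=J(1+t)$.*

*(b) Let $h(L,Z)\in\mathbb R$ be permutation invariant and $J$-Lipschitz. Let the target $y(L)$ be permutation invariant and $J_0$-Lipschitz. With a fresh seed for every graph, the errors $\mathbb E|h-y|$ on the two domains satisfy*

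$$\mathrm{err}_{\mathcal T}-\mathrm{err}_{\mathcal S}\le\big(J(1+t)+J_0\big)\,\mathcal W(\mathbb P_{\mathcal S},\mathbb P_{\mathcal T}).$$

The corresponding bound for SPE contains the terms $d^{5/4}\sqrt{\mathcal W}$ and $(d/\gamma)\mathcal W$.

### 3.4 One sample of SEV is universal

The next result shows that an $n\times d$ sample carries the information in all the $n\times n$ matrices of SPE. The gap appears here only because those target matrices depend on it.

**Proposition 3.2 (Universality).**

*(a) Let $Z$ be $\varepsilon$-accurate for a Laplacian $L$ with $\gamma>0$. For every permutation equivariant, $K_\phi$-Lipschitz $\phi$ with entries bounded by $M_\phi$,*

$$\|Z\operatorname{diag}(\phi(\lambda))Z^*-V\operatorname{diag}(\phi(\lambda))V^\top\|_F\le\sqrt{2d}\,\max\{K_\phi,M_\phi/\gamma\}\,\varepsilon .$$

*(b) Let $\mathcal K$ be a compact, permutation invariant set of Laplacians with $\gamma>0$. Let $F:\mathcal K\to\mathbb R^{n\times p}$ be continuous and permutation equivariant, and let it depend only on the first $d$ eigenvalues and their eigenspaces. For all $\eta,\delta>0$ there are a heat filter and a Lipschitz DeepSets network $\rho$ such that, for every $L\in\mathcal K$,*

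$$\mathbb P\big(\|\rho(Z(L),\lambda)-F(L)\|_F\le\eta\big)\ge1-\delta .$$

Each entry in (a) is computed from two rows of $Z$, so the pairwise information needed for link prediction is available without storing a matrix. For $d=n$, part (b) covers every continuous equivariant function of the Laplacian. As usual for universality theorems, it does not bound the width or the Lipschitz constant of $\rho$.

## 4 Related Works

**Stable positional encodings.** Wang et al. (2022) obtain gap-dependent stability by treating the first $d$ eigenvectors as one subspace. SPE (Huang et al., 2024) restores frequency information through soft partitions. PEARL (Kanatsoulis et al., 2025) has a gap-free first-order bound, with a factor $\sqrt n$, for its pooled features. None of these outputs an eigenbasis. Analyses of encodings that do use individual eigenvectors assume distinct eigenvalues (Keriven & Vaiter, 2023) or pay the inverse minimum gap (Zhu et al., 2026).

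**Canonicalization and random features.** Canonicalization resolves sign and basis ambiguity by a deterministic rule (Ma et al., 2023; Hordan et al., 2026). Dym et al. (2024) give topological obstructions to the continuity of such rules. Random features are known to give universality (Abboud et al., 2021), and Proposition 3.2(b) is in that tradition.

The closest algorithm to SEV is Random Feature Propagation (Eliasof et al., 2023). It already uses the iterates of subspace iteration as encodings, with real seeds, and its authors prove convergence when the eigenvalues are distinct. Our contribution is the stability theory for these iterates, including the need for a complex seed.

**Randomized eigensolvers.** Subspace iteration is classical, and its heat-filter version solves the Toda flow (Symes, 1982). Gap-free accuracy at rate $\log n/t$ is known in several forms (Halko et al., 2011; Musco & Musco, 2015). Theorem 3.2 is a version for a whole basis. Those results concern one input and do not compare the outputs on two.

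For $d=1$ and real seeds, Carmon et al. (2019) prove that the mean projector $\mathbb E[z_1z_1^\top]$ is Lipschitz. Theorem 3.1 concerns the sampled vectors themselves, for every $d$. Adding noise to a matrix opens gaps (Banks et al., 2023), but Davis–Kahan then gives a constant at least linear in $n$ for a full basis. Measuring stability under a shared seed follows work on replicable and Lipschitz algorithms (Impagliazzo et al., 2022; Kumabe & Yoshida, 2023).

## 5 Trade-offs between Stability and Accuracy

Increasing $t$ makes SEV more accurate and less stable. We now show that every eigensolver faces this trade-off, whatever its running time.

**Theorem 5.1 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let a seeded eigensolver be $K$-stable on the normalized Laplacians of $n$-node graphs, and let $0<\varepsilon\le1/14$.*

*(a) Suppose that $d=n$, that $4$ divides $n$, and that $\mathbb E\|LZ-Z\Lambda\|_F^2\le n\varepsilon^2$ for every $L$. Then $K\ge1/(23\varepsilon)$.*

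*(b) Suppose that $n\ge4$, $d\ge2$ and $0<\delta\le1/100$, and that $\mathbb P(\|Lz_2-\lambda_2z_2\|>\varepsilon)\le\delta$ for every $L$. Then $K\ge c\sqrt{\log(1/\delta)}/\varepsilon$.*

*(c) If $z_2$ is also required to be real in (b), then $K\ge c/(\varepsilon\sqrt\delta)$.*

Letting $\delta\to0$ in (b) shows that no solver that is always accurate has finite $K$. This rules out deterministic solvers. The table compares the bounds, for $n$ and $\varepsilon$ as in the theorem and $\delta\le\min\{1/n,1/100\}$.

| Requirement | Lower bound on $K$ | $K$ for SEV |
|---|---|---|
| Full basis, root-mean-square residual $\varepsilon$ | $1/(23\varepsilon)$ | $\sqrt2/\varepsilon$ |
| $\varepsilon$-accurate with probability $1-\delta$ | $c\sqrt{\log(1/\delta)}/\varepsilon$ | $O(\log(1/\delta)/\varepsilon)$ |
| The same, with real outputs | $c/(\varepsilon\sqrt\delta)$ | not applicable |

The first row is tight up to a constant. In the second row, a factor $\sqrt{\log(1/\delta)}$ remains open.

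## 6 Conclusion

A randomized eigensolver can be backward stable and Lipschitz at the same time, on every Hermitian matrix. Subspace iteration achieves this when it starts from a complex Gaussian seed and stops early. Stability of positional encodings can therefore be supplied by the eigensolver, leaving the network unconstrained apart from its Lipschitz constant.

Our guarantees assume exact arithmetic and inputs chosen independently of the seed, and we have not evaluated SEV empirically. The main remaining theoretical question is the exact power of the logarithm in the high-probability trade-off.

## A Deferred Proofs

**Basic conventions.** Complete $G$ to an $n\times n$ Gaussian matrix, which is almost surely invertible. Then $Z$ consists of the first $d$ columns of the unitary matrix $Q=\operatorname{qf}(f(L)G)$.

For unitary $U$, we have $\operatorname{qf}(UY)=U\operatorname{qf}(Y)$, and $UG$ has the law of $G$. In estimates at a fixed $L$, we may therefore assume

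$$L=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad f(L)=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n>0 .$$

Define

$$w_{ia}=|Q_{ia}|^2,\qquad\ell_i(k)=\sum_{a\le k}w_{ia},\qquad p_i=\mathbb E\,\ell_i(d),\qquad r_{ij}=\sigma_j^2/\sigma_i^2\quad(i<j).$$

The matrix $(w_{ia})$ is doubly stochastic, so $0\le p_i\le1$ and $\sum_ip_i=d$. Also, $\ell_i(k)$ is the $i$-th diagonal entry of the projector onto the span of the first $k$ columns of $\Sigma G$. For $i\ne j$, put

$$W_{ij}=\sum_{b\le d<a}w_{ia}w_{jb}+2\sum_{b<a\le d}w_{ia}w_{jb}+\sum_{a\le d}w_{ia}w_{ja}.$$

Both main theorems follow from two inequalities, proved in Lemma A.1. For $i<j$, $r=r_{ij}$ and every $k$,

$$\mathbb E\big[(1-\ell_i(k))\,\ell_j(k)\big]\le r,\qquad\qquad\mathbb E\Big[\frac{W_{ij}}r+W_{ji}\Big]\le2p_i\,\frac{\log(1/r)}{1-r}.\tag{4}$$

The last fraction is read as $1$ when $r=1$.

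### A.1 Proof of Theorem 3.1

We bound the derivative $\dot Z$ in a fixed Hermitian direction $H$, and then integrate.

**Step 1: the derivative.** The derivative of $f(L)$ multiplies each entry of $H$ by a divided difference of $f$ (Bhatia, 1997, Theorem V.3.3). It thus equals $X\Sigma$, where

$$X_{ij}=\frac{\sigma_i-\sigma_j}{(\lambda_i-\lambda_j)\sigma_j}H_{ij}\quad\text{if }\lambda_i\ne\lambda_j,\qquad X_{ij}=-g'(\lambda_i)H_{ij}\quad\text{otherwise}.$$

Differentiating $f(L)G=QR$ gives

$$M:=Q^*XQ=\Omega+\dot RR^{-1},\qquad\Omega:=Q^*\dot Q .$$

Here $\Omega$ is skew-Hermitian, and $\dot RR^{-1}$ is upper triangular with real diagonal. So $\Omega_{ab}=M_{ab}$ for $a>b$, and $|\Omega_{aa}|=|\operatorname{Im}M_{aa}|$. Summing over the first $d$ columns of $\Omega$ yields

$$\|\dot Z\|_F^2=\sum_{b\le d<a}|M_{ab}|^2+2\sum_{b<a\le d}|M_{ab}|^2+\sum_{a\le d}(\operatorname{Im}M_{aa})^2.\tag{5}$$

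**Step 2: averaging over phases.** Let $X^0$ be the diagonal part of $X$, and write $M=M^0+M^1$ with $M^0=Q^*X^0Q$. Since $X^0$ is real, $M^0$ is Hermitian. In particular, $(\operatorname{Im}M_{aa})^2\le|M^1_{aa}|^2$.

Replace $Q$ by $\operatorname{diag}(\theta)Q$, where the $\theta_i$ are independent uniform phases. This preserves the law of $Q$, because $\operatorname{diag}(\theta)$ commutes with $\Sigma$. It leaves $M^0$ and all $w_{ia}$ unchanged, and gives

$$M^1_{ab}=\sum_{i\ne j}\bar\theta_i\theta_j\,X_{ij}\bar Q_{ia}Q_{jb}.$$

The variables $\bar\theta_i\theta_j$ with $i\ne j$ are orthonormal and have mean zero. Hence

$$\mathbb E_\theta M^1_{ab}=0,\qquad\mathbb E_\theta|M^1_{ab}|^2=\sum_{i\ne j}|X_{ij}|^2w_{ia}w_{jb}.$$

As $M^0$ is Hermitian, its contribution to (5) is at most the squared norm of its first $d$ columns. That squared norm is $\sum_iX_{ii}^2\ell_i(d)$. Therefore

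$$\mathbb E\|\dot Z\|_F^2\le t^2\sum_iH_{ii}^2\,p_i+\sum_{i<j}\mathbb E\big[|X_{ij}|^2W_{ij}+|X_{ji}|^2W_{ji}\big].\tag{6}$$

**Step 3: one pair of eigenvalues.** Fix $i<j$ and let $\Delta=\lambda_j-\lambda_i$. Suppose $\Delta>0$, and put $x=g(\lambda_j)-g(\lambda_i)$. Then $0<x\le t\Delta$ and $r=r_{ij}=e^{-2x}$. By Step 1,

$$|X_{ji}|^2=\frac{(1-\sqrt r)^2}{\Delta^2}|H_{ij}|^2,\qquad|X_{ij}|^2=\frac{|X_{ji}|^2}r .$$

By (4), the term of (6) for this pair is at most

$$\frac{(1-\sqrt r)^2}{\Delta^2}\cdot\frac{4x}{1-r}\,p_i|H_{ij}|^2=\frac{4x\tanh(x/2)}{\Delta^2}\,p_i|H_{ij}|^2\le2t^2p_i|H_{ij}|^2 .$$

If $\Delta=0$, then $r=1$ and $|X_{ij}|=|X_{ji}|\le t|H_{ij}|$, so (4) gives the same bound. Thus

$$\mathbb E\|\dot Z\|_F^2\le t^2\sum_{i,j}p_{\min(i,j)}|H_{ij}|^2.\tag{7}$$

The sum is at most $\|H\|_F^2$, since $p_i\le1$. It is also at most $2\sum_ip_i\sum_j|H_{ij}|^2\le2d\|H\|^2$.

**Step 4: integration.** Let $H=L'-L$. For $s\in[0,1]$, the spectrum of $L+sH$ stays in the interval of Assumption 3.1. For invertible $G$, the map $s\mapsto Z(L+sH)$ is continuously differentiable. Minkowski's inequality gives

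$$\big(\mathbb E\|Z(L')-Z(L)\|_F^2\big)^{1/2}\le\int_0^1\Big(\mathbb E\big\|\tfrac{d}{ds}Z(L+sH)\big\|_F^2\Big)^{1/2}ds .$$

The two bounds after (7) are unitarily invariant, so they apply at every $s$. This proves the inequality.

**Sharpness.** Take the heat filter, $d=n$, $L=I$ and $\operatorname{tr}H=0$. Then $Q$ is Haar distributed and $M=-tQ^*HQ$. A uniform unit vector $q\in\mathbb C^n$ satisfies $\mathbb E(q^*Hq)^2=\|H\|_F^2/(n(n+1))$. So (5) gives

$$\mathbb E\|\dot Z\|_F^2=t^2\|H\|_F^2-\mathbb E\sum_aM_{aa}^2=\frac n{n+1}\,t^2\|H\|_F^2 .$$

Fatou's lemma transfers this lower bound to difference quotients. ∎

### A.2 Proof of Theorem 3.2

**Step 1: mass crossing a cut.** Let $\mathcal I=\{1,\dots,k\}$ and $\mathcal J=\{m+1,\dots,n\}$ with $k\le m$. Put

$$Y=\sum_{i\in\mathcal I,\,a\in\mathcal J}w_{ia},\qquad Y'=\sum_{j\in\mathcal J,\,a\in\mathcal I}w_{ja}.$$

Since $\sum_i\ell_i(m)=m$,

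$$Y=\sum_{i\in\mathcal I}(1-\ell_i(m))\le\sum_{i\le m}(1-\ell_i(m))=\sum_{j\in\mathcal J}\ell_j(m).$$

Hence $Y^2\le\sum_{i\in\mathcal I,j\in\mathcal J}(1-\ell_i(m))\ell_j(m)$. Similarly, $Y'=\sum_{j\in\mathcal J}\ell_j(k)\le\sum_{i\in\mathcal I}(1-\ell_i(k))$, so $Y'^2$ obeys the same bound with $k$ in place of $m$. By (4) and Cauchy–Schwarz,

$$\max\{\mathbb EY,\ \mathbb EY'\}\le\Big(\sum_{i\in\mathcal I,\,j\in\mathcal J}e^{-2\tau(\lambda_j-\lambda_i)}\Big)^{1/2}.\tag{8}$$

For part (c), bound $Y$ with $\mathcal I=\{i:\lambda_i\le\lambda_a-s\}$ and $\mathcal J=\{j:\lambda_j\ge\lambda_a\}$. Then bound $Y'$ with $\mathcal I=\{i:\lambda_i\le\lambda_a\}$ and $\mathcal J=\{j:\lambda_j\ge\lambda_a+s\}$. Since $|\mathcal I||\mathcal J|\le n^2/4$, each expectation is at most $(n/2)e^{-\tau s}$. Adding them proves (c).

**Step 2: a tail bound.** For $\beta\ge0$, let

$$T_\beta=\sum_{i,a=1}^nw_{ia}\big(|\lambda_i-\lambda_a|-\beta\big)_+^2 .$$

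For $x<y$, define $Y(x,y)$ and $Y'(x,y)$ using $\mathcal I=\{i:\lambda_i\le x\}$ and $\mathcal J=\{j:\lambda_j\ge y\}$. In an interval of length $\Delta$, the pairs with $y-x>\beta$ have area $(\Delta-\beta)_+^2/2$. Therefore

$$T_\beta=2\iint_{y-x>\beta}\big(Y(x,y)+Y'(x,y)\big)\,dx\,dy .$$

The right side of (8) equals $e^{-\tau(y-x)}\sqrt{m_-(x)m_+(y)}$, where

$$m_-(x)=\sum_{\lambda_i\le x}e^{-2\tau(x-\lambda_i)},\qquad m_+(y)=\sum_{\lambda_j\ge y}e^{-2\tau(\lambda_j-y)}.$$

Both functions have integral $n/(2\tau)$. Substituting $y=x+s$ and applying Cauchy–Schwarz in $x$ gives

$$\mathbb ET_\beta\le4\int_\beta^\infty e^{-\tau s}\,\frac n{2\tau}\,ds=\frac{2n}{\tau^2}e^{-\tau\beta}.\tag{9}$$

**Step 3: part (a).** The residual $LZ-Z\Lambda$ has entries $(\lambda_i-\lambda_a)Q_{ia}$ for $a\le d$. By the triangle inequality, its Frobenius norm is at most $\beta\sqrt d+\sqrt{T_\beta}$. Take $\beta=\log(n/d)/\tau$. Then (9) gives $\mathbb ET_\beta\le2d/\tau^2$, and Minkowski's inequality proves (a).

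**Step 4: part (b).** We use the classical Fourier proof of Bernstein's inequality. Take $\beta=\log(n/\delta)/\tau$, and let $h$ be the triangular wave

$$h(s)=\frac{8\beta}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi s}{2\beta}.$$

It is 1-Lipschitz and equals $s$ on $[-\beta,\beta]$, so $|s-h(s)|\le2(|s|-\beta)_+$. The absolute values of its coefficients sum to $\beta$.

For real $\omega$, the matrix with entries $e^{\mathrm i\omega(\lambda_i-\lambda_a)}Q_{ia}$ is unitary. Hence the matrix with entries $h(\lambda_i-\lambda_a)Q_{ia}$ has operator norm at most $\beta$. Bounding the remainder in Frobenius norm, we obtain

$$\|LQ-QL\|\le\beta+2\sqrt{T_\beta}.$$

By (9) and Markov's inequality, $T_\beta\le2/\tau^2$ with probability at least $1-\delta$. On that event, $\tilde L=QLQ^*$ satisfies $\|\tilde L-L\|\le\beta+3/\tau$. It has the spectrum of $L$, and $\tilde LZ=Z\Lambda$. ∎

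### A.3 Proof of Proposition 3.1

The root-mean-square bound in (a) follows from Theorem 3.1 and Minkowski's inequality. By Jensen's inequality, the expectation has the same Lipschitz constant. It is equivariant by Remark 3.1. Applying the Lipschitz bound to $L$ and $P_*L'P_*^\top$ gives (1).

For the same reasons, $L\mapsto\mathbb E_G|h(L,Z(L,G))-y(L)|$ is permutation invariant and $(J(1+t)+J_0)$-Lipschitz. Integrate its differences against a coupling of $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal T}$. Taking the infimum over couplings proves (b). ∎

### A.4 Proof of Proposition 3.2

**(a)** Work in an eigenbasis of $L$. Extend $Z$ to an ordered orthonormal eigenbasis $U$ of $\tilde L$. Then $\tilde L=ULU^*$, so $\|LU-UL\|\le\varepsilon$.

Pad $\phi(\lambda)$ with zeros to a vector $\psi\in\mathbb R^n$, and let $\kappa=\max\{K_\phi,M_\phi/\gamma\}$. We claim that $|\psi_i-\psi_a|\le\kappa|\lambda_i-\lambda_a|$.

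- If $i,a\le d$, swap these two coordinates of $\lambda$ and use equivariance and the Lipschitz bound.
- If exactly one index exceeds $d$, use $|\lambda_i-\lambda_a|\ge\gamma$.
- If both exceed $d$, the left side is zero.

The squared error in (a) equals $\sum_{i,a}|U_{ia}|^2(\psi_i-\psi_a)^2$. Only the first $d$ rows and the first $d$ columns contribute. Each row and column of $LU-UL$ has norm at most $\varepsilon$, so the sum is at most $2d\kappa^2\varepsilon^2$.

**(b)** The gap is bounded below on $\mathcal K$, so $T(L)=(VV^\top,V\Lambda V^\top)$ is continuous there. By hypothesis, $F=F_0\circ T$ for an equivariant $F_0$. This $F_0$ is continuous on $T(\mathcal K)$ because $\mathcal K$ is compact. Extend it to all pairs of complex matrices by Tietze's theorem, and average over $\Pi(n)$ to keep it equivariant.

Apply (a) with $\phi\equiv\mathbf 1$ and with $\phi(\lambda)=\lambda$. Since $F_0$ is uniformly continuous on bounded sets, there is an $\varepsilon>0$ such that every $\varepsilon$-accurate $Z$ satisfies

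$$\|F_0(ZZ^*,Z\Lambda Z^*)-F(L)\|_F\le\eta/2 .$$

Choose $t$ by Theorem 3.2(b) for this $\varepsilon$ and $\delta$.

Now $F_0(ZZ^*,Z\Lambda Z^*)$ is a continuous equivariant function of the bounded node features $[\operatorname{Re}Z,\operatorname{Im}Z,\mathbf 1\lambda^\top]$, with $\lambda$ read as an average over nodes. ReLU DeepSets networks approximate every continuous equivariant function uniformly on a cube (Segol & Lipman, 2020). They are Lipschitz. Choose one with error at most $\eta/2$. ∎

### A.5 Proof of Theorem 5.1

**(a)** Put $s=4\varepsilon\le1/3$ and $m=n/4$. Let $L$ be the Laplacian of $m$ disjoint 4-cycles whose edge weights alternate between $(1+s)/2$ and $(1-s)/2$. Let $L'$ have the two weights exchanged.

Both matrices have eigenvalues $0,1-s,1+s,2$, each with multiplicity $m$, and $\|L-L'\|_F=s\sqrt{8m}$. The $(1-s)$-eigenspace of $L$ is the $(1+s)$-eigenspace of $L'$. Let $E$ be its projector.

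Write $Z,Z'$ for the two outputs and $R,R'$ for their residuals. Let $S=\{a:\lambda_a=1-s\}$, and use subscripts to select columns. We have

$$ER=EZ\big((1-s)I-\Lambda\big),\qquad ER'=EZ'\big((1+s)I-\Lambda\big).$$

Thus $\|EZ_{S^c}\|_F\le\|R\|_F/(2s)$ and $\|EZ'_S\|_F\le\|R'\|_F/(2s)$. Since $Z$ is unitary,

$$\sqrt m=\|EZ\|_F\le\frac{\|R\|_F+\|R'\|_F}{2s}+\|Z-Z'\|_F .$$

Taking root mean squares gives $1\le2\varepsilon/s+\sqrt8\,sK$. Hence $K\ge1/(16\sqrt2\,\varepsilon)\ge1/(23\varepsilon)$.

**(b) and (c).** Split the nodes into four classes, each of size at least $\lfloor n/4\rfloor\ge n/7$. The real unit vectors that are constant on classes and orthogonal to $\mathbf 1$ form a sphere $S^2$. Their squared entries are at most $7/n$.

Put $s=2\varepsilon\le1/7$. For $x\in S^2$, the matrix $A_x=\mathbf 1\mathbf 1^\top/n+sxx^\top$ is nonnegative and has unit row sums. So $L_x=I-A_x$ is a normalized Laplacian. Its second eigenvalue is $1-s$, with eigenvector $x$, and all other eigenvalues are $0$ or $1$.

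Let $z(x)$ be the second output column on $L_x$, and define $F(x)=x^\top z(x)$. This random function has three properties.

- It satisfies $|F|\le1$, and it is odd because $L_{-x}=L_x$.
- The residual of $z(x)$ is at least $s\sqrt{1-|F(x)|^2}$. So $|F(x)|\ge\sqrt3/2$ with probability at least $1-\delta$.
- Since $\|L_x-L_y\|_F\le\sqrt2\,s\|x-y\|$, we have $\mathbb E|F(x)-F(y)|^2\le B^2\|x-y\|^2$ with $B=1+\sqrt2\,sK$.

To absorb the additive $1$ in $B$, take $x\perp y$. With probability at least $0.98$, both $|x^\top z(x)|\ge\sqrt3/2$ and $|x^\top z(y)|\le1/2$. Stability then gives $\sqrt2\,sK\ge\sqrt{0.98}\,(\sqrt3-1)/2>1/3$. Therefore $B\le8\sqrt2\,\varepsilon K$, and Lemma A.2 proves both claims. ∎

### A.6 Auxiliary results

**Lemma A.1 (Two-row lemma).** *Both inequalities in (4) hold for all $i<j$.*

*Proof.* Define

$$S=\sum_{k\le d}\big(w_{ik}\ell_j(k-1)-w_{jk}\ell_i(k-1)\big)=\sum_{b<a\le d}w_{ia}w_{jb}-\sum_{a<b\le d}w_{ia}w_{jb}.$$

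Since $\ell_j(d)=\sum_{b\le d}\sum_{a\le n}w_{ia}w_{jb}$, we have

$$W_{ij}=\ell_j(d)+S,\qquad W_{ji}=\ell_i(d)-S.\tag{10}$$

If $r=1$, the first inequality is trivial. The second follows from (10), because $p_i=p_j$ by symmetry. Assume from now on that $r<1$.

**Step 1: reduction to $2\times2$ matrices.** Let $\Sigma'$ be $\Sigma$ with $\sigma_j$ replaced by $\sigma_i$. Let $Y_k$ consist of the first $k$ columns of $\operatorname{qf}(\Sigma'G)$. Let $B_k$ be the principal submatrix of $Y_kY_k^*$ on the indices $(i,j)$, with $B_0=0$. Set

$$N_k=I-(1-r)B_k,\qquad D_k=\det N_k,\qquad u_k=1/(N_k)_{22}.$$

Then $rI\preceq N_k\preceq I$, and $N_{k-1}-N_k$ has rank at most one.

Multiplying row $j$ of $Y_k$ by $\sqrt r$ gives a basis for the span of the first $k$ columns of $\Sigma G$. If $y$ denotes row $j$ of $Y_k$, this basis has Gram matrix $I-(1-r)y^*y$, whose inverse is $I+(1-r)u_ky^*y$. The diagonal entries of the projector onto the span are therefore

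$$\ell_i(k)=(B_k)_{11}+(1-r)u_k|(B_k)_{12}|^2,\qquad\ell_j(k)=ru_k(B_k)_{22}.$$

Rearranging gives

$$D_ku_k=1-(1-r)\ell_i(k),\qquad u_k=1+\frac{1-r}r\,\ell_j(k).\tag{11}$$

**Step 2: averaging over $U(2)$.** Every unitary acting only on coordinates $i,j$ commutes with $\Sigma'$. So the law of the sequence $(N_k)_k$ is unchanged if all its terms are conjugated by one independent Haar element of $U(2)$. This fixes each $D_k$. It replaces each $u_k$ by $1/(\xi^*N_k\xi)$, where $\xi$ is one uniform unit vector in $\mathbb C^2$.

Since $|\xi_1|^2$ is uniform on $[0,1]$, the variable $\xi^*N\xi$ is uniform between the two eigenvalues of a positive definite $N$. Hence

$$\mathbb E_\xi(\xi^*N\xi)^{-2}=1/\det N .$$

This identity is the main reason for using complex seeds. It gives $\mathbb E[D_ku_k^2]=1$. By Step 1, $1-\ell_i(k)\le D_ku_k$ and $\ell_j(k)\le ru_k$. This proves the first inequality.

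**Step 3: an exact identity.** Use $\frac1{\alpha\beta}=\int_0^1((1-s)\alpha+s\beta)^{-2}ds$, together with the fact that the determinant is affine along a rank-one direction. This gives

$$\mathbb E_\xi\frac1{(\xi^*N_{k-1}\xi)(\xi^*N_k\xi)}=\int_0^1\frac{ds}{\det((1-s)N_{k-1}+sN_k)}=\int_0^1\frac{ds}{(1-s)D_{k-1}+sD_k}.$$

Consequently,

$$\mathbb E\big[(D_{k-1}-D_k)u_{k-1}u_k\big]=\mathbb E\log(D_{k-1}/D_k).$$

On the other hand, (11) gives

$$\begin{aligned}(D_{k-1}-D_k)u_{k-1}u_k&=D_{k-1}u_{k-1}(u_k-u_{k-1})+(D_{k-1}u_{k-1}-D_ku_k)u_{k-1}\\&=(1-r)\Big[\frac{w_{jk}}r+w_{ik}+\frac{1-r}r\big(w_{ik}\ell_j(k-1)-w_{jk}\ell_i(k-1)\big)\Big].\end{aligned}$$

By (10), the sum of the last line over $k\le d$ is $(1-r)(W_{ij}/r+W_{ji})$. The logarithms telescope, and $D_0=1$. We conclude that

$$\mathbb E\Big[\frac{W_{ij}}r+W_{ji}\Big]=\frac{\mathbb E\log(1/D_d)}{1-r}.\tag{12}$$

**Step 4: bounding the logarithm.** By convexity, $-\log(1-(1-r)b)\le b\log(1/r)$ for $b\in[0,1]$. Applying this to both eigenvalues of $B_d$ gives $\log(1/D_d)\le\log(1/r)\operatorname{tr}B_d$. By the symmetry in Step 2 and the formula for $\ell_i(d)$ in Step 1,

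$$\mathbb E\operatorname{tr}B_d=2\,\mathbb E(B_d)_{11}\le2p_i .$$

Substituting into (12) proves the second inequality. ∎

The logarithm in the last lemma is the familiar energy of a planar vortex (Bethuel et al., 1994). We give a direct proof.

**Lemma A.2 (Quantitative Borsuk–Ulam).** *Let $F:S^2\to\mathbb C$ be a jointly measurable random odd function with $|F|\le1$. Let $0<\delta\le1/100$, and suppose that for all $x,y$,*

$$\mathbb E|F(x)-F(y)|^2\le B^2\|x-y\|^2,\qquad\mathbb P(|F(x)|<1/2)\le\delta .$$

*Then $B^2\ge c\log(1/\delta)$ for an absolute $c>0$. If $F$ is real, then $B^2\ge c/\delta$.*

*Proof.* Give $S^2$ the uniform probability measure. Let $P_h$ be its heat semigroup, with kernel $p_h$ and eigenvalues $e^{-h\mu_k}$, where $\mu_k=k(k+1)$. Let $F_k$ be the corresponding components of $F$.

**Step 1: an upper bound over all scales.** Since $\iint\|x-y\|^2p_h(x,y)=2(1-e^{-2h})\le4h$,

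$$\mathbb E\sum_k(1-e^{-h\mu_k})\|F_k\|_2^2=\tfrac12\iint\mathbb E|F(x)-F(y)|^2\,p_h(x,y)\le2hB^2 .$$

Dividing by $h$ and letting $h\downarrow0$ gives $\mathbb E\sum_k\mu_k\|F_k\|_2^2\le2B^2$. Also, $\int_0^\infty(1-e^{-h\mu})^2h^{-2}dh\le2\mu$. Hence

$$\int_0^\infty\mathbb E\|F-P_hF\|_2^2\,\frac{dh}{h^2}\le4B^2.\tag{13}$$

**Step 2: a lower bound at each scale.** Under nonnegative Ricci curvature, bounded real functions $\varphi$ satisfy $2h|\nabla P_h\varphi|^2\le P_h(\varphi^2)$ (Bakry et al., 2014, Theorem 4.7.2). Applying this to $\operatorname{Re}(e^{\mathrm i\theta}F)$ for every $\theta$ shows that $P_hF$ is $(2h)^{-1/2}$-Lipschitz in geodesic distance.

The function $P_hF$ is odd, so the Borsuk–Ulam theorem gives it two antipodal zeros. Thus $|P_hF|\le1/4$ on two caps of radius $\sqrt{2h}/4$. For $h\le1$, their total measure is $1-\cos(\sqrt{2h}/4)\ge h/17$.

On these caps, $|F-P_hF|\ge1/4$ except where $|F|<1/2$. The exceptional set has expected measure at most $\delta$, so

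$$\mathbb E\|F-P_hF\|_2^2\ge(h-17\delta)/272 .$$

Insert this into (13) for $17\delta\le h\le1$. We obtain $4B^2\ge\log(1/(17e\delta))/272$. Since $17e<100$, this proves the first claim.

**Step 3: real functions.** Take equally spaced points $x_0,\dots,x_N=-x_0$ on half of a great circle. Let $\zeta_k$ be $2F(x_k)$ clipped to $[-1,1]$, and put $\Delta_k=|\zeta_k-\zeta_{k-1}|$. Then $\mathbb E\Delta_k^2\le(2\pi B/N)^2$.

Outside an event of probability at most $2\delta$, both $\zeta_{k-1}$ and $\zeta_k$ lie in $\{-1,1\}$, and then $\Delta_k=\Delta_k^2/2$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E\Delta_k\le\tfrac12(2\pi B/N)^2+\sqrt{2\delta}\cdot2\pi B/N .$$

Oddness gives $\sum_k\mathbb E\Delta_k\ge2\,\mathbb E|\zeta_0|\ge2(1-\delta)$. Letting $N\to\infty$ yields $B\ge(1-\delta)/(\pi\sqrt{2\delta})$. ∎
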